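# The Breakdown Value of Concentration Iterated to Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concentration algorithm for multivariate location and dispersion can recover from a start that has broken down. This paper finds how many outliers it can recover from. If the clean cases are a random sample from a distribution with a density, then concentration iterated to convergence withstands a positive proportion of outliers, whatever the start. For outliers added to $p$-variate normal data with $p\ge2$, the threshold is found exactly. It is the asymptotic breakdown value of the DGK estimator iterated to convergence. With half sets it is 0.097 for $p=2$ and about $1/(2p)$ for large $p$. Above the threshold, concentration from a fixed number of random elemental starts can be made to fail with probability bounded away from zero.

KEY WORDS: DGK estimator, FAST-MCD, outliers, truncated normal distribution.

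## 1. INTRODUCTION

If outliers ruin the start of a concentration algorithm, must they also ruin the result? If not, how much protection comes from the iteration alone? This paper gives a positive lower bound for continuous data and the exact answer for outliers added to normal data.

Let there be $n$ cases in $\mathbb R^p$, where $p\ge2$ is fixed, and let the coverage $c=c_n$ satisfy $c/n\to\xi\in[1/2,1)$. For a set $H$ of cases, let $(T_H,C_H)$ be the mean and covariance matrix, with divisor $|H|$. Given a start $(T,C)$, a *concentration step* selects the $c$ cases with the smallest values of
$$D^2(x)=(x-T)^TC^{-1}(x-T),$$
breaking ties in any way, and replaces $(T,C)$ by their mean and covariance matrix. Successive steps give sets $H_0,H_1,\dots$, and the last estimator computed is the *attractor*. The DGK estimator of Devlin, Gnanadesikan and Kettenring (1981) starts from the mean and covariance matrix of all cases. An *elemental start* uses $p+1$ cases, as in the FAST-MCD algorithm of Rousseeuw and Van Driessen (1999).

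Call a set $H$ of $c$ cases *stable* if it consists of $c$ cases with the smallest distances from its own $(T_H,C_H)$. Rousseeuw and Van Driessen (1999, Theorem 1) show that a step from a nonsingular $C_H$ does not increase the determinant, and leaves it unchanged only if $(T_H,C_H)$ is unchanged. Hence iteration to convergence ends at a stable set, provided that no singular matrix is met.

Let the clean cases be iid from a distribution $P$, and let there be $d=d_n$ outliers with $d/n\to\gamma<1/2$. The outliers may depend on the clean cases. Following Donoho and Huber (1983), consider two models. Under *addition*, the outliers join $n-d$ clean cases. Under *replacement*, they take the place of any $d$ out of $n$ clean cases. Thus addition is replacement at positions fixed in advance.

Let $\lambda_1\ge\dots\ge\lambda_p$ denote eigenvalues. Say that *the stable sets resist* $\gamma$ if, almost surely,
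$$\limsup_{n\to\infty}\ \sup\left\{\|T_H\|+\lambda_1(C_H)+1/\lambda_p(C_H)\right\}<\infty, \tag{1}$$
where the supremum is over all choices of outliers and all stable sets. Say that an estimator $(T,C)$ *breaks down* if, almost surely for every large $n$, the outliers can make both $\|T\|$ and $\lambda_1(C)$ arbitrarily large.

Earlier work gives upper bounds. The bound of about $1/p$ for iterative trimming goes back to Donoho (1982); see Rousseeuw and Leroy (1987, ch. 7). Donoho and Gasko (1992) obtain the bound $1/(p+1)$ for several estimators that reject apparent outliers and average the rest. No positive lower bound for the DGK estimator seems to have been given. Exact values are known for M-estimators; see Maronna (1976) and Dümbgen and Tyler (2005). The idea of taking the trace of a fixed point equation, used below, comes from that literature. A new difficulty is that the cutoff of a concentration step depends on the outliers.

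Olive and Hawkins (2010, Theorem 1 iv), following Hawkins and Olive (2002), state that elemental concentration has breakdown value zero, and they apply the statement to FAST-MCD. Their argument is that one bad case ruins each start. That argument does not examine whether later steps repair the damage.

Section 2 shows that the conclusion holds for a fixed number of steps but fails for iteration to convergence. Section 3 finds the breakdown value for normal data, and Section 4 interprets it. Proofs are in the Appendix.

## 2. THEORY FOR ARBITRARY STARTS

Outliers of widely different sizes are expelled one at a time, since the largest masks the others. Hence a few outliers defeat any fixed number of steps.

**Theorem 1.** Let $P$ be nonsingular normal, let $k\ge0$ be fixed, and stop the iteration at $H_k$.

i) The DGK estimator breaks down with $k+2$ added outliers.

ii) Suppose $K$ disjoint elemental starts are used, with $K$ fixed and their positions known. Then $K(p+1)+k+1$ outliers make all $K$ attractors break down.

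This configuration only delays recovery. The next theorem shows that a small proportion of outliers cannot prevent it.

**Theorem 2.** Suppose $P$ has a density. There is a $\gamma_0>0$, depending only on $P$ and $\xi$, such that the stable sets resist every $\gamma<\gamma_0$, under both addition and replacement.

The theorem needs no moments or symmetry. It also places no condition on the number of starts, on how they are found, or on the criterion that chooses among the attractors. In particular, FAST-MCD has a positive asymptotic breakdown value for such data whenever its last stage is iterated to convergence on the full data set.

## 3. THE BREAKDOWN VALUE FOR NORMAL DATA

Put $m=p-1$. Let $F_k$ and $f_k$ be the cdf and pdf of the $\chi^2_k$ distribution, and let $q_\beta$ be the $\beta$ quantile of $\chi^2_m$. Define
$$R(q)=\frac{qF_m(q)}{F_{m+2}(q)},\qquad R_\beta=R(q_\beta),\qquad \psi(\beta)=\frac{R_\beta+1}{\beta(R_\beta+2)}.$$
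The $N_m(0,I)$ distribution, truncated to the centered ball of probability $\beta$, has covariance matrix $a_\beta I$ with $a_\beta=F_{m+2}(q_\beta)/\beta$. Thus $R_\beta=q_\beta/a_\beta$ is the squared Mahalanobis radius of that ball.

The breakdown value will be determined by the equation
$$\gamma=\frac{\xi}{R_{\beta(\gamma)}+2},\qquad\text{where}\quad \beta(\gamma)=\frac{\xi-\gamma}{1-\gamma}. \tag{2}$$
The following theorem shows that (2) defines a threshold.

**Theorem 3.** i) $R(q)\ge m+2$ and $0\le R'(q)\le1$.

ii) If $\psi(\beta_1)\ge1$, then $\psi$ is strictly decreasing on $(0,\beta_1]$.

iii) Equation (2) has at most one root in $(0,1-\xi)$. Let $\gamma^*$ be that root, or $1-\xi$ if there is none. For $\gamma\le1-\xi$ with $\gamma<1/2$, the left side of (2) is smaller than the right side if $\gamma<\gamma^*$, and larger if $\gamma>\gamma^*$.

iv) $0<\gamma^*\le\xi/(p+3)$, and $\gamma^*=\xi/\{p+O(\sqrt p)\}$ as $p\to\infty$ with $\xi$ fixed.

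Outliers might try to shift or deform the clean part of a stable set so as to enlarge its radius. The next inequality will be used to show that they gain nothing by doing so. Its centered case is closely related to the covariance inequality of Mukerjee and Ong (2015), who also use log-concavity of the cdf of a quadratic form. The point here is to allow an arbitrary mean.

**Theorem 4.** Let $y\sim N_m(\alpha,\Gamma)$ with $\Gamma\ne0$, and suppose $\beta=\Pr(\|y\|\le1)\in(0,1)$. Let $\bar y=E(y\mid\|y\|\le1)$, and let $\theta$ be the largest eigenvalue of $E(yy^T\mid\|y\|\le1)$. Then
$$\theta R_\beta\ge1-2\|\bar y\|-\|\bar y\|^2. \tag{3}$$

Equality holds if $\alpha=0$ and $\Gamma$ is a multiple of $I$. The main result follows.

**Theorem 5.** Let $P$ be nonsingular normal, and consider the addition model.

i) If $\gamma<\gamma^*$, then the stable sets resist $\gamma$.

ii) If $\gamma>\gamma^*$, then the DGK estimator iterated to convergence breaks down.

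iii) Let $\gamma>\gamma^*$, and let a fixed number $K$ of elemental starts be drawn independently at random and iterated to convergence. There is an $\epsilon>0$ such that, almost surely for every large $n$, outliers chosen before the draws can make $\|T\|$ and $\lambda_1(C)$ arbitrarily large for all $K$ attractors, with probability at least $\epsilon$ over the draws.

Hence $\gamma^*$ is the asymptotic breakdown value of the converged DGK estimator. It is also the best guarantee that elemental concentration with fixed $K$ can give for all draws. The freedom to choose which clean cases are replaced does not change the leading term.

**Theorem 6.** Let $P$ be nonsingular normal, and consider the replacement model. There is a constant $\Lambda$, depending only on $\xi$, such that the stable sets resist every $\gamma<(\xi/p)(1-\Lambda/\sqrt p)$.

Together with Theorems 3 iv) and 5 ii), this shows that the replacement breakdown value of the converged DGK estimator is $(\xi/p)\{1+O(p^{-1/2})\}$.

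## 4. OUTLIER RESISTANCE

Equation (2) has a geometric explanation. Suppose a cluster of very distant outliers makes up a fraction $\delta$ of $H$. The cluster inflates the variance in its own direction, so the clean cases are ranked only by the other $p-1$ coordinates. The cluster has squared distance $(1-\delta)/\delta$, while the first clean case left out has squared distance about $(\delta+R_\beta)/(1-\delta)$. The cluster therefore stays in $H$ if $\delta>1/(R_\beta+2)$. Putting $\delta=\gamma/\xi$ gives (2).

The DGK estimator must still be led to this set. One extra outlier, far beyond the cluster, is enough. It masks the cluster during the first step and is then discarded.

Table 1: Breakdown Values for Half Sets ($\xi=1/2$), from (2)

| $p$ | 2 | 3 | 5 | 11 | 21 |
|---|---|---|---|---|---|
| $\gamma^*$ | 0.0972 | 0.0775 | 0.0555 | 0.0308 | 0.0181 |
| $1/(p+1)$ | 0.333 | 0.250 | 0.167 | 0.083 | 0.045 |

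By Theorem 3 iv), the value for half sets is less than half of $1/(p+1)$ in every dimension $p\ge2$. Also, half sets are not the safest choice when the start cannot be trusted. The breakdown value $1-\xi$ of the exact minimum covariance determinant (MCD) estimator falls as the coverage grows. For large $p$, the value $\gamma^*\approx\xi/p$ rises, so 75% coverage tolerates about 1.5 times as many outliers as 50% coverage.

## 5. CONCLUDING REMARKS

The stopping rule of a concentration algorithm affects its breakdown value. A fixed cap on the number of steps exposes the DGK estimator to a bounded number of outliers, while iteration to convergence protects it against a positive proportion. Protection beyond $\gamma^*$ has to come from the starts, as it does for the median ball estimator studied by Olive and Hawkins (2010).

The results concern random clean samples, not the worst clean data set in general position. They describe the attractor before any reweighting, and (1) asserts bounded bias, not small bias. The boundary case $\gamma=\gamma^*$ and the exact replacement value for fixed $p$ are not determined here.

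## APPENDIX

Concentration from the starts considered here is affine equivariant, so a normal $P$ may be taken to be $N_p(0,I)$. Write $x=(u,v)$ with $u\in\mathbb R$ and $v\in\mathbb R^m$, and let $e_1=(1,0)$. For a set $J$ of cases, let $\bar v_J$ and $V_J$ be the mean and covariance matrix of their $v$ parts, and let $Q_J(v)=(v-\bar v_J)^TV_J^{-1}(v-\bar v_J)$. Throughout, $t=\delta/(1-\delta)$.

**Proof of Theorem 1.** First fix $n$. Suppose a fraction $\delta\in(0,1)$ of a set lies at $Le_1$. Suppose the remaining cases $J$ have $u=o(L)$ and fixed $v$ parts, with $V_J$ nonsingular. As $L\to\infty$, distances from this set satisfy
$$D^2(Le_1)\to\frac1t,\qquad D^2(u,v)\to t+\frac{Q_J(v)}{1-\delta}\quad\text{if }u=o(L)\text{ and }v\text{ is fixed}. \tag{4}$$
To see this, apply the affine map $(u,v)\mapsto(u/L,\ v-(1-u/L)\bar v_J)$. The mean of the set then tends to $(\delta,0)$, and its covariance matrix tends to $\mathrm{diag}\{\delta(1-\delta),(1-\delta)V_J\}$. Also $D^2(u,v)\to\infty$ if $|u|/L\to\infty$. There are finitely many subsets, so for large $L$ each selection is a valid selection for the limiting distances.

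i) Put the outliers at $M^le_1$, $l=1,\dots,k+2$, and let $M\to\infty$. Suppose the outliers in the current set are those with $l\le l_0$. Suppose also that the $v$ parts of the set have mean and covariance matrix tending, as $n\to\infty$, to $0$ and a positive multiple of $I$. Both conditions hold for the full data set.

Apply (4) with $L=M^{l_0}$. Outliers with $l\ge l_0$ have limiting squared distance at least $c-1$. For those with $l<l_0$ it tends to $0$ with $n$. The $c$th smallest limiting distance tends to a positive constant. Hence the next set contains exactly the outliers with $l<l_0$. By the law of large numbers, its $v$ parts have mean and covariance matrix tending to $(0,a_\xi I)$. By induction $H_k$ contains $Me_1$ and no other outlier, so the estimator diverges with $M$.

ii) Choose $s_0,\dots,s_p\in\mathbb R^p$ with mean $0$, covariance matrix $I$ and nonzero first coordinates. Then $\|s_l\|^2=p$. Make each start consist of the points
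$$\mathrm{diag}(L,\sqrt q,\dots,\sqrt q)\,s_l,\qquad l=0,\dots,p, \tag{5}$$
with $L=M^{k+2}$ and $q=q_\xi$. Put the other outliers at $M^le_1$, $l=1,\dots,k+1$.

From this start, the points (5) have squared distance $p\ge2$, the other outliers have limit $0$, and a clean case has limit $\|v\|^2/q$. The $c$th smallest limit tends to $1$. So $H_0$ contains the $k+1$ outliers $M^le_1$ and none of the points (5). These points have infinite limiting distance at all later steps, and the induction in i) applies. ∎

**Proof of Theorem 2.** Let $P_N$ be the empirical distribution of the $N$ clean cases, including any that are replaced. Work on the event of probability one on which $P_N\to P$ weakly, and uniformly over slabs and ellipsoids. Assume $\gamma<\min(1-\xi,\xi/2)$. Let $H$ be stable, let $G$ be its clean part, and put
$$A=C_H^{-1/2},\qquad b=-AT_H,\qquad z=Ax+b,\qquad r=\max_{H}\|z\|.$$

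*Bounds.* For large $n$, $|G|\ge\max(n/5,c/2)$. Since $P$ has a density, there is an $\ell>0$ such that every slab of width $2\ell$ has probability below $1/20$. Eventually such a slab holds fewer than $|G|/2$ clean cases. Hence $C_G\ge\ell^2I/2$ and $C_H\ge\ell^2I/4$. This bound holds for every set of $c$ cases, so no step gives a singular matrix, and $A$ is bounded.

The average of $\|z\|^2$ over $H$ is $p$, so at least half of $G$ has $\|z\|^2\le4p$. Some fixed ball holds all but $n/20$ of the clean cases, and therefore holds one of these cases. Thus $b$ is bounded.

Since $\xi+\gamma<1$, some fixed ball holds more than $c$ clean cases that were not replaced. One of them is outside $H$, and by stability it has $\|z\|\ge r$. Hence $r\le r_0$ for a constant $r_0$. For $\gamma\le(1-\xi)/3$, this constant can be chosen to depend only on $P$ and $\xi$.

*A limiting configuration.* Suppose (1) fails. Since $T_H=-A^{-1}b$, there is a sequence of stable sets with $\lambda_1(C_H)\to\infty$. Pass to a subsequence along which $A$, $b$, $r$ and the fraction $\delta$ of outliers in $H$ converge, and keep these names for the limits. Then $A$ is singular and $\delta\le\gamma/\xi<1/2$.

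We may also assume that $P_N$ restricted to $G$ converges weakly. The limit is dominated by $P$, so it is $\varphi\,dP$ with $0\le\varphi\le1$. Its mass $\beta$ is $\xi(1-\delta)/(1-\gamma)$ under addition and $\xi(1-\delta)$ under replacement.

Every clean case with $\|z\|<r$ is in $G$ unless it was replaced. Hence $\varphi=0$ almost everywhere off $\mathcal E=\{x:\|Ax+b\|\le r\}$, and
$$\int_{\|Ax+b\|<r}(1-\varphi)\,dP\ \ \begin{cases}=0&\text{under addition,}\\ \le\gamma&\text{under replacement.}\end{cases} \tag{6}$$

Along a further subsequence, the distribution of $z$ over $H$ converges to that of a vector $Z$ with
$$\|Z\|\le r,\qquad EZ=0,\qquad EZZ^T=I.$$
With probability $1-\delta$, $Z=Z_G=Ax+b$, where $x$ has distribution $\varphi\,dP/\beta$. With probability $\delta$, $Z$ is some vector $Z_O$. Rotate the $z$ coordinates so that the first row of $A$ is zero. Then the first coordinate of $Z_G$ is constant, so $\delta>0$.

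Put $\zeta=EZ_G$. Then $EZ_O=-\zeta/t$, and
$$I=(1-\delta)\,\mathrm{Cov}\,Z_G+\delta\,\mathrm{Cov}\,Z_O+\zeta\zeta^T/t. \tag{7}$$
In particular $\|\zeta\|^2\le t$. The second moment of the first coordinate of $Z$ now gives
$$1\le(1-\delta)\zeta_1^2+\delta r^2\le\delta(1+r^2). \tag{8}$$
This is impossible if $\gamma<\gamma_0=\min\{(1-\xi)/3,\ \xi/(1+r_0^2)\}$. ∎

**Proof of Theorem 3.** i) The ratio $m/R(q)$ equals $E(\chi^2_m/q\mid\chi^2_m\le q)$. This is the mean of the density on $[0,1]$ proportional to $s^{m/2-1}e^{-qs/2}$. It decreases in $q$ from $m/(m+2)$, so $R$ increases from $m+2$. Since $F_m-F_{m+2}=2f_{m+2}$,
$$R(q)-q=\frac{2qf_{m+2}(q)}{F_{m+2}(q)}=2\Big/\int_0^1s^{m/2}e^{q(1-s)/2}\,ds, \tag{9}$$
which is decreasing. Hence $R'\le1$.

ii) Write $q=q_\beta$ and $R=R_\beta$, and let $X\sim\chi^2_m$. Then
$$2qf_m(q)=\mathrm{Cov}\{X,1(X>q)\}=\beta(1-\beta)\{E(X\mid X>q)-E(X\mid X\le q)\}.$$
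The last factor is at least $q-mq/R\ge2q/R$. So $dR_\beta/d\beta\le1/f_m(q)\le R/\{\beta(1-\beta)\}$, and
$$\frac{d\log\psi}{d\beta}\le\frac1\beta\left[\frac{R}{(1-\beta)(R+1)(R+2)}-1\right].$$
Now $\psi\ge1$ is equivalent to $(1-\beta)(R+2)\ge1$. Thus $\psi'<0$ wherever $\psi\ge1$, which gives ii).

iii) The inequality $\gamma\ge\xi/(R_{\beta(\gamma)}+2)$ is equivalent to
$$\xi\,\psi(\beta(\gamma))\ge1-\gamma. \tag{10}$$
It fails at $\gamma=0$. If it holds at some $\gamma<1-\xi$, then $\psi(\beta(\gamma))>1$. Since $\beta(\gamma)$ is decreasing, ii) shows that (10) is strict at all larger $\gamma<\xi$.

iv) The bounds follow from i) and iii). As $p\to\infty$, they give $\beta(\gamma^*)\to\xi$. Uniformly for $\beta$ in compact subsets of $(0,1)$, we have $q_\beta=m+O(\sqrt m)$ and $f_{m+2}(q_\beta)=O(m^{-1/2})$. By (9), $R_\beta=p+O(\sqrt p)$. In particular (2) has a root for large $p$, and the expansion follows. ∎

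**Proof of Theorem 4.** Since $\Pr(\|y\|=1)=0$, by continuity we may take $\Gamma$ nonsingular. Rotate so that $\Gamma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_m^2)$ with $\sigma_1$ largest. Let $U=\|y\|^2$. Let $W_j$ and $W_j'$ be $\sigma_j^2\chi^2_2$ variables, independent of each other and of everything else. Put $\pi_j=\Pr(U+W_j\le1)/\beta$, so that $\pi_j\ge\pi_1>0$.

*Identities.* Under the weight $e^{-sU}$, the coordinate $y_j$ is normal with mean $\alpha_j/(1+2\sigma_j^2s)$ and variance $\sigma_j^2/(1+2\sigma_j^2s)$. The factor $1/(1+2\sigma_j^2s)$ is the Laplace transform of $W_j$. Hence, for bounded $g$,
$$E\,y_jg(U)=\alpha_jEg(U+W_j),\qquad E\,y_j^2g(U)=\sigma_j^2Eg(U+W_j)+\alpha_j^2Eg(U+W_j+W_j').$$
Therefore
$$\bar y_j=\alpha_j\pi_j,\qquad\theta\ge\tau:=\sigma_1^2\pi_1. \tag{11}$$

In distribution $U=U_0+Y$, where $U_0$ is the squared norm of a $N_m(0,\Gamma)$ vector. Here $Y$ is independent of $U_0$, and is the sum over $j$ of a Poisson$\{\alpha_j^2/(2\sigma_j^2)\}$ number of copies of $W_j$. Differentiating its Laplace transform gives
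$$E\,Yg(U_0+Y)=\sum_j\alpha_j^2Eg(U+W_j+W_j'). \tag{12}$$

*A monotonicity property.* Let $X$ be $U$ or $U_0$. Marginals of log-concave functions are log-concave (Prékopa 1973), and $\{(y,s):\|y\|^2\le s\}$ is convex. So the cdf of $X$ is log-concave. It follows that $h(s)=\Pr(X+W\le s)/\Pr(X\le s)$ is nondecreasing in $s>0$ for any independent $W\ge0$. Conditioning on a further independent $Y'\ge0$ gives
$$\Pr(X+Y'+W\le s)\le h(s)\Pr(X+Y'\le s). \tag{13}$$

First take $X=U$, $W=W_j$ and $Y'=W_j'$. Then $\Pr(U+W_j+W_j'\le1)\le\beta\pi_j^2$. By (11) and (12),
$$E(Y\mid U_0+Y\le1)\le\|\bar y\|^2. \tag{14}$$

Next take $X=U_0$ and $W=W_1$, and choose $Y'$ so that $U_0+Y'\sim\sigma_1^2\chi^2_m$. Such a $Y'$ exists: it is compound Poisson with the nonnegative Lévy density
$$\sum_j\frac{e^{-w/(2\sigma_1^2)}-e^{-w/(2\sigma_j^2)}}{2w},\qquad w>0.$$
Put $\tilde q=1/\sigma_1^2$. For $0<s\le1$, (13) and Theorem 3 i) give
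$$\sigma_1^2h(s)\ge\frac{\sigma_1^2F_{m+2}(s\tilde q)}{F_m(s\tilde q)}=\frac{s}{R(s\tilde q)}\ge\frac{s}{R(\tilde q)}.$$
Since $\tau=\sigma_1^2E\{h(1-Y)\mid U_0+Y\le1\}$, (14) yields
$$\tau R(\tilde q)\ge1-\|\bar y\|^2. \tag{15}$$

*Comparison of $\tilde q$ with $q_\beta$.* If $\|\alpha\|<1$, then
$$\beta\ge\Pr(\|y-\alpha\|\le1-\|\alpha\|)\ge F_m\{\tilde q(1-\|\alpha\|)^2\}.$$
Hence $q_\beta\ge\tilde q-2\tilde q\|\alpha\|$, and this is trivial if $\|\alpha\|\ge1$. By (11), $\tilde q\|\alpha\|\le\|\bar y\|/\tau$. Since $0\le R'\le1$, we obtain $R(\tilde q)\le R_\beta+2\|\bar y\|/\tau$. Substituting in (15) and using $\theta\ge\tau$ proves (3). ∎

**Proof of Theorem 5.** i) By Theorem 3, $\gamma<1-\xi$ and $\gamma<\xi/5$. Suppose (1) fails, and take the limiting configuration from the proof of Theorem 2.

We have $\|\zeta\|^2\le t<1<p\le r^2$. If $A=0$, then $Ax+b=\zeta$ for all $x$, and (6) contradicts $\gamma<1-\xi$. So $A\ne0$. Put $\rho^2=r^2-\zeta_1^2>0$ and write $Ax+b=(\zeta_1,\rho y)$. Under $P$, the vector $y$ is normal with nonzero covariance matrix, and $\mathcal E=\{\|y\|\le1\}$ has a boundary of probability zero.

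By (6), $\varphi$ is almost everywhere the indicator of $\mathcal E$. Thus $\beta=\Pr(\|y\|\le1)\in(0,1)$, and $\zeta=(\zeta_1,\rho\bar y)$ in the notation of Theorem 4. Put
$$S=(1-\delta)\rho^2,\qquad w=\zeta_1^2/t,\qquad s=\rho\|\bar y\|/\sqrt t.$$
Then $w+s^2\le1$ and $S\|\bar y\|^2=\delta s^2$. Since $EZZ^T=I$, we have $S\theta\le1$. Writing $R=R_\beta$, Theorem 4 gives
$$S\le R+2s\sqrt{S\delta}+\delta s^2. \tag{16}$$

A lower bound on $S$ comes from the outliers. Let $B=\delta\,\mathrm{Cov}\,Z_O$. Let $\omega$ be a unit vector orthogonal to $e_1$, parallel to $(0,\bar y)$ if $\bar y\ne0$, and put $\kappa=\omega^TB\omega$. By (7), $B_{11}=1-w$ and $(e_1^TB\omega)^2=ws^2$. Since $B$ is positive semidefinite, $(1-w)\kappa\ge ws^2$, that is, $(1-w)(\kappa+s^2)\ge s^2$. Also
$$tS+\delta tw=\delta r^2\ge\delta\|EZ_O\|^2+\mathrm{tr}\,B\ge(1-\delta)(w+s^2)+1-w+\kappa.$$
Rearrange, using $\delta(1+t)=t$, and apply the inequality between arithmetic and geometric means. This gives
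$$t(S+1)\ge1+t(1-w)+(\kappa+s^2)-\delta s^2\ge1+2s\sqrt t-\delta s^2. \tag{17}$$
Combining (16) and (17),
$$t(R+1)\ge1+s\sqrt t\left(2-s\sqrt t-2\sqrt{tS\delta}\right). \tag{18}$$

Suppose $\delta<1/(R+2)$, or equivalently $t(R+1)<1$. Since $R\ge3$, we have $\delta<1/5$ and $t<1/4$. By (16), $\sqrt S\le\sqrt\delta+\sqrt{R+2\delta}$, so $\sqrt{S\delta}\le\delta+1\le6/5$. The bracket in (18) is then at least $2-1/2-6/5>0$, a contradiction. Hence $\delta\ge1/(R_\beta+2)$.

It follows that $1-\gamma=\xi(1-\delta)/\beta\le\xi\psi(\beta)$, and so $\psi(\beta)>1$. Also $\beta\ge\beta(\gamma)$, because $\xi\delta\le\gamma$. Theorem 3 ii) now gives (10), contrary to $\gamma<\gamma^*$.

ii) and iii) First let $\gamma>1-\xi$, and put all outliers at $Me_1$. Every set of $c$ cases contains both outliers and clean cases, so every attractor diverges with $M$. Elemental starts are clean, and hence nonsingular, with probability bounded away from zero.

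Now let $\gamma^*<\gamma\le1-\xi$. Set aside $\eta n+O(1)$ outliers as *decoys*, where $\eta=0$ in ii) and $\eta>0$ is small in iii). Each decoy will have first coordinate of exact order $M^2$. Put the remaining outliers, forming a set $O$, at $Me_1$. Let $j=c-|O|$. Then
$$\frac{|O|}{c}\to\delta=\frac{\gamma-\eta}{\xi},\qquad\frac jN\to\beta=\frac{\xi-\gamma+\eta}{1-\gamma}\in(0,1).$$
By Theorem 3 iii) and continuity, $R_\beta>1/\delta-2$ for small $\eta$. Fix $R_0$ strictly between these two numbers.

*A family of sets that cannot be left.* For $\epsilon'>0$, let $\mathcal J$ consist of the sets $J$ of $j$ clean cases with $\det V_J\le a_\beta^m+\epsilon'$. We claim that, almost surely, for small $\epsilon'$ and large $n$, the $j$th smallest clean value of $Q_J$ exceeds $R_0$ for every $J\in\mathcal J$.

Otherwise there is a sequence of exceptions with $\limsup\det V_J\le a_\beta^m$. Along a subsequence, the empirical distribution of the clean $v$ parts, restricted to $J$, converges weakly to $\varphi\,dN_m(0,I)$, with $0\le\varphi\le1$ and mass $\beta$. The first two moments converge by uniform integrability. Among such $\varphi$, the determinant of the covariance matrix is minimized only by the indicator of the centered ball (Butler, Davies and Jhun 1993; Cator and Lopuhaä 2012, Theorem 3.2). Hence $(\bar v_J,V_J)\to(0,a_\beta I)$, and the $j$th smallest value of $Q_J$ tends to $R_\beta>R_0$. This proves the claim.

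Fix a large $n$, and apply a concentration step to $O\cup J$ with $J\in\mathcal J$. Use (4) with $L=M$ and $\delta_n=|O|/c$. The inequality $R_0>1/\delta_n-2$ is equivalent to
$$\frac{1-\delta_n}{\delta_n}<\frac{\delta_n+R_0}{1-\delta_n}.$$
So for large $M$, the cases in $O$ are closer than the $j$th closest clean case, and the decoys are farther than all clean cases. The next set is $O\cup J'$, where $J'$ consists of $j$ clean cases with the smallest values of $Q_J$.

This is a concentration step in dimension $m$, so $\det V_{J'}\le\det V_J$ and $J'\in\mathcal J$. Since $\mathcal J$ is finite, one lower bound on $M$ serves for all $J$. An iteration that enters this family therefore ends in it, with $\|T\|$ of order $M$ and $\lambda_1(C)$ of order $M^2$.

*Entering the family.* For ii), use one decoy at $M^2e_1$, and apply (4) to the full data set with $L=M^2$. The decoy has limiting squared distance $n-1$. The $v$ parts of the other cases have mean and covariance matrix tending to $(0,(1-\gamma)I)$. So the limiting distance of $O$ tends to zero with $n$, while the $j$th smallest clean limit tends to $q_\beta/(1-\gamma)$. Thus $H_0=O\cup J_0$, where $V_{J_0}\to a_\beta I$ by the law of large numbers. Hence $J_0\in\mathcal J$ for large $n$.

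For iii), divide the decoys equally among the $p+1$ points (5), with $L=M^2$ and $q=q_\beta$. Suppose a start contains one copy of each point. The limiting squared distances are $p$ for decoys, $0$ for $O$, and $\|v\|^2/q_\beta$ for clean cases. The $j$th smallest clean value tends to $1<p$, so again $H_0=O\cup J_0$ with $J_0\in\mathcal J$. The probability that all $K$ starts have this form tends to
$$\left[(p+1)!\,\{\eta/(p+1)\}^{p+1}\right]^K>0.\qquad∎$$

**Proof of Theorem 6.** Enlarging $\Lambda$ makes the statement vacuous for small $p$, so let $p$ be large and $\gamma\le\xi/p$. The $O(\cdot)$ terms below depend only on $\xi$. Suppose (1) fails. Take the limiting configuration, and define $y$ and $S$ as in the proof of Theorem 5 i).

By (6), $\beta'=P(\mathcal E)$ lies between $\beta=\xi(1-\delta)$ and $\beta+\gamma$. Hence $\beta'=\xi+O(1/p)$ and $R_{\beta'}=p+O(\sqrt p)$. Let $\nu$ be $P$ conditioned on $\mathcal E$, and let $\theta$ and $\bar y$ be as in Theorem 4. Since $\|\bar y\|^2\le\theta$, inequality (3) gives $1\le\theta(R_{\beta'}+1)+2\sqrt\theta$. Thus
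$$\theta\ge\{1-O(p^{-1/2})\}/p.$$

Choose a unit vector $\omega$ with $E_\nu(\omega^Ty)^2=\theta$. The distribution $\nu$ is log-concave, so $E_\nu(\omega^Ty)^4\le c_0\theta^2$ for an absolute constant $c_0$ (Borell 1974). By $EZZ^T=I$, (6) and the Cauchy–Schwarz inequality,
$$\theta=E_\nu\{\varphi\,(\omega^Ty)^2\}+E_\nu\{(1-\varphi)(\omega^Ty)^2\}\le\frac1S+\theta\sqrt{c_0\gamma/\beta'}.$$
Therefore $S\le p\{1+O(p^{-1/2})\}$. The same bound holds for $r^2\le S/(1-\delta)+t$. Now (8) gives $\gamma\ge\xi\delta\ge(\xi/p)\{1-O(p^{-1/2})\}$. ∎
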